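\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\begin{document}
\title{A Short Proof of Linear Convergence for the Moreau-smoothed Variable Sample-size Accelerated Proximal Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing a strongly convex function $F=f+g$, in which $f$ is a nonsmooth expectation and $g$ has a compact domain. Jalilzadeh, Shanbhag, Blanchet, and Glynn showed that their scheme {\bf (mVS-APM)} attains mean-squared error $\epsilon$ in $\mathcal O(\sqrt{\kappa}\log(1/\epsilon))$ outer steps and $\mathcal O(1/\epsilon)$ sampled subgradients, where $\kappa$ is the condition number of the Moreau envelope of $F$. We give a self-contained proof based on two one-step inequalities. (I) {\bf Outer scheme.} A two-term potential contracts by a fixed factor, up to a multiple of the squared gradient error. (II) {\bf Inner scheme.} A telescoping sum bounds that error. No estimate sequences are needed. The rate is the original one and the constant is smaller, growing like $\kappa^2$ instead of $\kappa^{5/2}$.
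\end{abstract}

\section{Introduction}
The problem of interest is
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x)\triangleq f(x)+g(x),\qquad f(x)\triangleq\E[\tilde f(x,\omega)],
\end{equation}
where $\tilde f(\cdot,\omega)$ is convex and possibly nonsmooth, $f$ is finite, $g$ is closed, convex, and proper, and $F$ is $\mu$-strongly convex with minimizer $x^*$. The scheme {\bf (mVS-APM)} of Jalilzadeh, Shanbhag, Blanchet, and Glynn~\cite{JSBG} runs an accelerated gradient method on the Moreau envelope of $F$. Each gradient is estimated by stochastic subgradient steps, whose number grows geometrically. Their main result for strongly convex problems, \cite[Theorem~2]{JSBG}, gives an accelerated linear rate together with the oracle complexity $\mathcal O(1/\epsilon)$. That theorem is the subject of this paper. Their results on unbounded domains and on merely convex problems concern other schemes and are not treated here.

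\subsection{Prior Research}
({\bf a}) {\em Acceleration.} The proof in~\cite{JSBG} adapts Nesterov's estimate sequences~\cite{Nes}. With exact gradients there is a shorter route, found in Tseng~\cite{Tseng}, Chambolle and Pock~\cite{CP}, and Beck~\cite[Ch.~10]{Beck}: compare the new iterate with a convex combination of the old iterate and $x^*$. Our comparison point and our potential come from that tradition. See~\cite{BA} for a recent Lyapunov analysis with constant momentum.

({\bf b}) {\em Inexact gradients.} Schmidt, Le Roux, and Bach~\cite[Prop.~4]{SLB} allow arbitrary errors under constant momentum. Kulunchakov and Mairal~\cite[Prop.~4]{KM} treat accelerated proximal point steps whose errors are measured in expected subproblem value. Barr\'e, Taylor, and Bach~\cite{BTB} measure errors by a duality gap and verify a potential by a weighted sum of seven inequalities. These are the closest analyses we know, but their updates differ from those of {\bf (mVS-APM)}. Perturbed descent inequalities such as \eqref{grad} below are standard; see~\cite{SLB} and \cite[Lemma~3.1]{BG}.

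({\bf c}) {\em Stochastic subgradient schemes.} The $\mathcal O(1/N)$ mean-squared error of projected steps of length proportional to $1/j$ is classical~\cite{NJLS,SDR}, and \cite{JSBG} quotes it for the inner scheme. It does not apply verbatim, because the subproblem contains a general $g$ and a quadratic term, and the subgradient bound covers neither. Asi et al.~\cite{Asi} obtain the same order for composite subproblems with a different, epoch-based scheme.

\subsection{Gaps and Contributions}
The length of the original proof comes from building the estimate functions, tracking their minima and a separate error sequence, and matching them to the algorithm \cite[Lemmas~1 and 9--12]{JSBG}. We replace this construction, and the quoted inner estimate, by two short lemmas.

{\bf (I) Outer scheme.} The varying momentum enters only through one vector identity. The AM--GM inequality bounds its leading coefficient by the value it has under constant momentum. One fixed contraction therefore holds from the first step, for every admissible initialization and arbitrary errors (Lemma~\ref{outer}).

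{\bf (II) Inner scheme.} We modify the classical distance recursion by tracking the scaled error {\em minus the current sampled subgradient}. Its second moment grows by at most a constant per step, whatever $g$ is (Lemma~\ref{inner}).

A one-line induction combines the two. Only elementary convex analysis is assumed.

{\bf Notation:} The norm is Euclidean, and $\prox_{\eta F}(x)$ is the minimizer of $F(\cdot)+\frac1{2\eta}\|\cdot-x\|^2$. A differentiable convex $h$ is $L$-smooth if $h(y)\le h(x)+\nabla h(x)^T(y-x)+\frac L2\|y-x\|^2$ for all $x,y$. Our $\kappa$ is the $\tilde\kappa$ of~\cite{JSBG}, whose statements are numbered as in the arXiv version.

\section{Nonsmooth Strongly Convex Problems}
Section~\ref{s1} analyzes the outer method on a smooth function. Section~\ref{s2} shows that the Moreau envelope is such a function. Section~\ref{s3} bounds the inner error and proves the theorem.

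\subsection{One Step of (VS-APM)}\label{s1}
Let $h$ be $L$-smooth and $(L/\kappa)$-strongly convex with $\kappa>1$, and put
\[
\alpha\triangleq\tfrac1{2\sqrt\kappa}\in(0,\tfrac12),\qquad\theta\triangleq1-\alpha .
\]
The outer method is Algorithm~\ref{alg}, in which $e_k$ is the gradient error. Step (2) is the recursion analyzed in \cite[Lemmas~10 and 12]{JSBG}; see Remark~\ref{misprint}.

\begin{algorithm}[htbp]
\caption{\bf (VS-APM) with gradient errors $e_k$}\label{alg}
(0) Set $x_1=y_1=x_0$ and choose $\lambda_1\in(1,2\sqrt\kappa\,]$. For $k=1,2,\dots$:\\[2pt]
(1) $y_{k+1}:=x_k-\frac1{2L}(\nabla h(x_k)+e_k)$;\\[2pt]
(2) $\lambda_{k+1}:=$ the positive root of $\lambda(\lambda-1)=\lambda_k^2(1-\alpha^2\lambda)$;\\[2pt]
(3) $x_{k+1}:=y_{k+1}+\frac{(\lambda_k-1)(1-\alpha^2\lambda_{k+1})}{(1-\alpha^2)\lambda_{k+1}}\,(y_{k+1}-y_k)$.
\end{algorithm}

The left side of (2) minus its right side is negative at $\lambda=1$ and equals $\theta(\alpha^{-2}-\lambda_k^2)$ at $\lambda=1/\alpha$. By induction, $1<\lambda_k\le1/\alpha$ for all $k$.

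\begin{lemma}[{\bf Outer contraction}]\label{outer}
Suppose $L=1$ and $\min h=h(0)=0$. Define
\[
u_k\triangleq(1-\tfrac1{\lambda_k})y_k,\qquad v_1\triangleq2y_1,\qquad v_{k+1}\triangleq y_{k+1}-u_k,\qquad V_k\triangleq h(y_k)+\|v_k\|^2 .
\]
Then, for arbitrary errors and all $k\ge1$,
\begin{equation}\label{contr}
V_{k+1}\le\theta V_k+\frac{\|e_k\|^2}{\alpha(2-\alpha)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $d_k\triangleq x_k-u_k$, and note that $h$ is $4\alpha^2$-strongly convex.

{\em (a) Gradient step.} Smoothness and strong convexity at $x_k$ give
\[
h(y_{k+1})\le h(u_k)+\nabla h(x_k)^Tv_{k+1}+\tfrac12\|x_k-y_{k+1}\|^2-2\alpha^2\|d_k\|^2 .
\]
With $b\triangleq x_k-y_{k+1}$ we have $\nabla h(x_k)=2b-e_k$ and $d_k=b+v_{k+1}$. Hence
\[
\nabla h(x_k)^Tv_{k+1}=\|d_k\|^2-\|b\|^2-\|v_{k+1}\|^2-e_k^Td_k+e_k^Tb .
\]
Since $e_k^Tb-\frac12\|b\|^2\le\frac12\|e_k\|^2$, it follows that
\begin{equation}\label{grad}
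V_{k+1}\le h(u_k)+(1-2\alpha^2)\|d_k\|^2-e_k^Td_k+\tfrac12\|e_k\|^2 .
\end{equation}

{\em (b) Momentum step.} Let $k\ge2$. Substituting $(\lambda_{k-1}-1)(y_k-y_{k-1})=\lambda_{k-1}v_k-y_k$ and $x_k-y_k=d_k-y_k/\lambda_k$ into step (3) gives
\begin{equation}\label{mom}
(1-\alpha^2)d_k=s_kv_k+\alpha^2u_k,\qquad s_k\triangleq(1-\alpha^2\lambda_k)\lambda_{k-1}/\lambda_k .
\end{equation}
By step (2) and the AM--GM inequality,
\[
s_k^2=(1-\alpha^2\lambda_k)(1-\tfrac1{\lambda_k})=1+\alpha^2-(\alpha^2\lambda_k+\tfrac1{\lambda_k})\le\theta^2 .
\]
Also $\|u_k\|\le\theta\|y_k\|$, so \eqref{mom} yields $(1+\alpha)\|d_k\|\le\|v_k\|+\alpha^2\|y_k\|$. This holds for $k=1$ too, because $d_1=y_1/\lambda_1$. By Cauchy--Schwarz, the square of the right side is at most $(1+\frac\alpha2)(\|v_k\|^2+2\alpha^3\|y_k\|^2)$. As $(1+\frac\alpha2)(1+\frac{3\alpha}2)\le(1+\alpha)^2$, we get
\[
(1+\tfrac{3\alpha}2)\|d_k\|^2\le\|v_k\|^2+2\alpha^3\|y_k\|^2 .
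\]
The point $u_k$ lies between the minimizer $0$ and $\theta y_k$. Thus, by strong convexity,
$h(u_k)\le h(\theta y_k)\le\theta\,(h(y_k)-2\alpha^3\|y_k\|^2)$, and therefore
\begin{equation}\label{back}
h(u_k)+\theta(1+\tfrac{3\alpha}2)\|d_k\|^2\le\theta V_k .
\end{equation}

{\em (c) Sum.} Since $\theta(1+\frac{3\alpha}2)-(1-2\alpha^2)=\frac12\alpha(1+\alpha)$, inequalities \eqref{grad} and \eqref{back} give
\[
V_{k+1}-\theta V_k\le-\tfrac12\alpha(1+\alpha)\|d_k\|^2-e_k^Td_k+\tfrac12\|e_k\|^2\le\frac{1+\alpha+\alpha^2}{2\alpha(1+\alpha)}\|e_k\|^2 .
\]
Finally, $(1+\alpha+\alpha^2)(2-\alpha)=2+\alpha+\alpha^2-\alpha^3\le2(1+\alpha)$.
\end{proof}

\subsection{The Moreau-smoothed Scheme (mVS-APM)}\label{s2}
For $\eta>0$, let $F_\eta(x)\triangleq\min_z\{F(z)+\frac1{2\eta}\|z-x\|^2\}$, and from now on let $\kappa\triangleq1+\frac1{\eta\mu}$. The following facts are classical~\cite{Moreau,PW}; we include the proof for completeness.

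\begin{lemma}[{\bf Moreau envelope}]\label{env}
The function $F_\eta$ is minimized at $x^*$, is $\frac1{\eta\kappa}$-strongly convex, and is $\frac1\eta$-smooth with $\nabla F_\eta(x)=\frac1\eta(x-\prox_{\eta F}(x))$.
\end{lemma}

\begin{proof}
Clearly $F_\eta\ge F(x^*)=F_\eta(x^*)$. Let $p,p'$ be the proximal points of $x,x'$, and let $t\in[0,1]$. Testing the minimum with $z=tp+(1-t)p'$ shows that $tF_\eta(x)+(1-t)F_\eta(x')-F_\eta(tx+(1-t)x')$ is at least
\[
\tfrac{t(1-t)}{2\eta}\left(\eta\mu\|p-p'\|^2+\|(x-x')-(p-p')\|^2\right)\ge\tfrac{t(1-t)}{2\eta\kappa}\|x-x'\|^2,
\]
by Cauchy--Schwarz. Testing with $z=p$ gives $F_\eta(y)\le F_\eta(x)+\frac1\eta(x-p)^T(y-x)+\frac1{2\eta}\|y-x\|^2$ for all $y$. This forces $\frac1\eta(x-p)$ to be the only subgradient at $x$, and it is the smoothness inequality.
\end{proof}

The scheme {\bf (mVS-APM)} is Algorithm~\ref{alg} with $h=F_\eta$ and $L=1/\eta$, where $\prox_{\eta F}(x_k)$ is replaced by an estimate $z_{k,N_k}$. Thus
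\[
y_{k+1}=\tfrac12(x_k+z_{k,N_k}),\qquad e_k=\tfrac1\eta\left(\prox_{\eta F}(x_k)-z_{k,N_k}\right).
\]
The estimate comes from proximal stochastic subgradient steps of length $\eta/j$ on the problem defining $F_\eta(x_k)$. For $j=0,\dots,N_k-1$,
\begin{equation}\tag{{\bf prox-SSG}}
z_{k,j+1}:=\arg\min_z\left\{R(z_{k,j},\omega_{k,j})^Tz+g(z)+\tfrac1{2\eta}\|z-x_k\|^2+\tfrac j{2\eta}\|z-z_{k,j}\|^2\right\}.
\end{equation}
Here $R(z,\omega)\in\partial\tilde f(z,\omega)$ is a measurable selection, and each sample $\omega_{k,j}$ is independent of the past.\footnote{The display of {\bf (prox-SSG)} in~\cite{JSBG} omits the term $\frac1{2\eta}\|z-x_k\|^2$, which is part of the subproblem in the proof of their Theorem~2. Linearizing this term, with steplength $\eta/(j+1)$, gives exactly the same iterates. Each step costs one proximal evaluation of $g$.} In~\cite{JSBG} the starting point is $z_{k,0}=x_k$. We allow any starting point determined by the past.

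\subsection{Linear Convergence on Compact Domains}\label{s3}

\begin{assumption}\label{ass}
(i) $F$ is $\mu$-strongly convex, $\|z\|\le\Delta$ on $\dom g$, and $x_0\in\dom g$ almost surely.
(ii) For all $z$ in a set $Z$ containing $\dom g$ and the starting points $z_{k,0}$, we have $\bar R(z)\triangleq\E[R(z,\omega)]\in\partial f(z)$ and $\E\|R(z,\omega)\|^2\le M^2$.
\end{assumption}

This follows from Assumptions~1 and 4 of~\cite{JSBG}. Those include bounds $C$ and $D$ on the initial distance and the initial gap, and a finite gap forces $x_0\in\dom g$. They also take $Z=\R^n$. We allow a smaller $Z$ because a function that is strongly convex on all of $\R^n$ cannot have bounded subgradients. As in~\cite{JSBG}, let $Q\triangleq\max\{\eta^2M^2,4\Delta^2\}$.

Multiplying $\tilde f$ and $g$ by $\eta$ replaces $(\eta,\mu,M)$ by $(1,\eta\mu,\eta M)$, and it leaves the iterates, $\kappa$, and $Q$ unchanged. {\em All remaining proofs therefore take $\eta=1$.}

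\begin{lemma}[{\bf Inner error}]\label{inner}
Suppose Assumption~\ref{ass} holds and $N_k\ge1$. Then
\[
\E\|z_{k,N_k}-\prox_{\eta F}(x_k)\|^2\le\frac{\sigma^2}{N_k+1},\qquad\text{where }\sigma^2\triangleq2\min\{2,\sqrt\kappa\}\,Q .
\]
\end{lemma}

\begin{proof}
Drop the index $k$. Put $p\triangleq\prox_F(x)$, $\zeta_j\triangleq z_j-p$, and
\[
T_j\triangleq j\zeta_j-R(z_j,\omega_j),\qquad P_j\triangleq\E\left[j^2\|\zeta_j\|^2-2j\bar R(z_j)^T\zeta_j\right].
\]
Then $P_0=0$ and $\E\|T_j\|^2\le P_j+M^2$. For $j\ge1$, the optimality conditions for $z_j$ and $p$ read
\[
x-p+T_{j-1}-j\zeta_j\in\partial g(z_j),\qquad x-p\in\partial F(p).
\]
Strong monotonicity of $\partial F$ gives $(T_{j-1}-j\zeta_j+\bar R(z_j))^T\zeta_j\ge\mu\|\zeta_j\|^2$. Hence
\[
\|T_{j-1}\|^2\ge2jT_{j-1}^T\zeta_j-j^2\|\zeta_j\|^2\ge(j^2+2j\mu)\|\zeta_j\|^2-2j\bar R(z_j)^T\zeta_j ,
\]
so $P_j+2j\mu\E\|\zeta_j\|^2\le P_{j-1}+M^2$. Write $\delta\triangleq\E\|\zeta_N\|^2$. Summing over $j$ gives $P_N+2N\mu\delta\le NM^2$. Since $2\bar R(z_N)^T\zeta_N\le M^2+\|\zeta_N\|^2$, we conclude that
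\[
(N-1+2\mu)\,\delta\le2M^2\le2Q .
\]
This proves the lemma if $\mu\ge1$. If $\mu<1$, we also use $\delta\le4\Delta^2\le Q$ and get $(N+1)\delta\le2(2-\mu)Q$. Here $2-\mu\le2$, and $(2-\mu)^2\le1+4(1-\mu)\le1+1/\mu=\kappa$.
\end{proof}

\begin{theorem}[{\bf Rate and complexity of (mVS-APM)}]\label{main}
Suppose Assumption~\ref{ass} holds. Let $\eta>0$, $a>2$, $\rho\triangleq1-\frac1{2a\sqrt\kappa}$, $N_k\triangleq\lfloor\rho^{-k}\rfloor$, and
\[
C_0\triangleq16\,\kappa^2\min\{2,\sqrt\kappa\}\,Q .
\]
Then the iterates of {\bf (mVS-APM)} satisfy the following.

\noindent(i) {\bf (Rate).} For all $K\ge1$, $\ \E\|y_K-x^*\|^2\le C_0\,\rho^{K-1}$.

\noindent(ii) {\bf (Outer iteration complexity).} Let $0<\epsilon<C_0$, and let $K$ be the least integer with $C_0\rho^{K-1}\le\epsilon$. Then $\E\|y_K-x^*\|^2\le\epsilon$ and $K\le2+2a\sqrt\kappa\log(C_0/\epsilon)$. (If $\epsilon\ge C_0$, then $y_1=x_0$ already suffices.)

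\noindent(iii) {\bf (Oracle complexity).} For this $K$, $\ \displaystyle\sum_{k=1}^KN_k\le\frac{2a^2\sqrt\kappa\,C_0}{(a-1)\,\epsilon}$.
\end{theorem}

\begin{proof}
{\bf (i)} Translate so that $x^*=0$. By Lemma~\ref{env}, Lemma~\ref{outer} applies to $h=F_1-F(x^*)$. By Lemma~\ref{inner} and $N_k+1>\rho^{-k}$, we have $\E\|e_k\|^2\le\sigma^2\rho^k$. We claim that
\[
\E[V_k]\le A\rho^{k-1},\qquad A\triangleq\sigma^2/\alpha^2\ge8Q .
\]
For $k=1$, we have $V_1\le\frac92\|y_1\|^2\le\frac92Q$, because $\dom g$ has diameter at most $2\Delta$. Next, $\rho=1-\alpha/a\ge1-\alpha/2$ gives $\theta/\rho\le1-\frac\alpha{2-\alpha}$. So the claim for $k$ and \eqref{contr} imply
\[
\E[V_{k+1}]\le A\rho^k\left(\frac\theta\rho+\frac\alpha{2-\alpha}\right)\le A\rho^k .
\]
By strong convexity $\|y_K\|^2\le2\kappa V_K$, and $2\kappa A=8\kappa^2\sigma^2=C_0$.

{\bf (ii)} Minimality of $K$ gives $\rho^{-(K-2)}<C_0/\epsilon$. Now use $\log(1/\rho)\ge1-\rho=\frac1{2a\sqrt\kappa}$.

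{\bf (iii)} By the same inequality and $\rho^2\ge1-2\alpha/a\ge1-1/a$,
\[
\sum_{k=1}^KN_k\le\frac{\rho^{-K}}{1-\rho}\le\frac{2a\sqrt\kappa\,C_0}{\rho^2\epsilon}\le\frac{2a^2\sqrt\kappa\,C_0}{(a-1)\,\epsilon}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~2 of~\cite{JSBG} asserts (i)--(iii) with $\widehat C=2D\eta\kappa+C^2+8\kappa^{5/2}Qa$ in place of $C_0$. Since $a>2$, we have $C_0\le16\kappa^{5/2}Q<\widehat C$. Hence Theorem~\ref{main} contains that theorem, constants included.
\end{remark}

\begin{remark}\label{misprint}
The displayed Algorithm~1 of~\cite{JSBG} has $1/\kappa$ in step (2), whereas its step (3) and its analysis use $\alpha^2=1/(4\kappa)$. We regard this as a misprint and have followed the analysis. The Appendix covers the literal display as well. For that variant we obtain the same rate and orders of complexity for every $a>2$, but our constant is guaranteed to be below $\widehat C$ only when $a\ge8$.
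\end{remark}

\section{Concluding Remarks}
The convergence of {\bf (mVS-APM)} reduces to a deterministic contraction for the outer method and a telescoping sum for the inner one. The two meet only through the second moment of the gradient error, so the bias of the inner scheme needs no separate treatment. Any inner solver that satisfies the bound of Lemma~\ref{inner} can replace {\bf (prox-SSG)} in Theorem~\ref{main}.

\begin{thebibliography}{99}\small
\bibitem{Asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford, {\em Stochastic bias-reduced gradient methods}, arXiv:2106.09481, 2021.
\bibitem{BTB} M.~Barr\'e, A.~Taylor, and F.~Bach, {\em A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives}, arXiv:2106.15536, 2021.
\bibitem{Beck} A.~Beck, {\em First-Order Methods in Optimization}, SIAM, 2017.
\bibitem{BG} R.~Bollapragada and S.~Gupta, {\em On the convergence and complexity of proximal gradient and accelerated proximal gradient methods under adaptive gradient estimation}, arXiv:2507.14479, 2025.
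\bibitem{BA} L.~M.~Brice\~no-Arias, {\em Lyapunov analysis for FISTA under strong convexity}, arXiv:2506.11785, 2025.
\bibitem{CP} A.~Chambolle and T.~Pock, {\em An introduction to continuous optimization for imaging}, Acta Numerica, 25 (2016), pp.~161--319.
\bibitem{JSBG} A.~Jalilzadeh, U.~V.~Shanbhag, J.~Blanchet, and P.~W.~Glynn, {\em Smoothed variable sample-size accelerated proximal methods for nonsmooth stochastic convex programs}, Stochastic Systems, 12 (2022), pp.~373--410; arXiv:1803.00718.
\bibitem{KM} A.~Kulunchakov and J.~Mairal, {\em A generic acceleration framework for stochastic composite optimization}, arXiv:1906.01164, 2019.
\bibitem{Moreau} J.-J.~Moreau, {\em Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France, 93 (1965), pp.~273--299.
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, {\em Robust stochastic approximation approach to stochastic programming}, SIAM J. Optim., 19 (2009), pp.~1574--1609.
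\bibitem{Nes} Y.~Nesterov, {\em Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{PW} C.~Planiden and X.~Wang, {\em Strongly convex functions, Moreau envelopes, and the generic nature of convex functions with strong minimizers}, SIAM J. Optim., 26 (2016), pp.~1341--1364.
\bibitem{SLB} M.~Schmidt, N.~Le Roux, and F.~Bach, {\em Convergence rates of inexact proximal-gradient methods for convex optimization}, arXiv:1109.2415, 2011.
\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski, {\em Lectures on Stochastic Programming}, SIAM, 2009.
\bibitem{Tseng} P.~Tseng, {\em On accelerated proximal gradient methods for convex-concave optimization}, manuscript, 2008.
\end{thebibliography}

\section{Appendix}
This section treats the variant in Remark~\ref{misprint}. It is not used in the proof of Theorem~\ref{main}.

\begin{proposition}
Replace the equation in step (2) by $\lambda(\lambda-1)=\lambda_k^2(1-4\alpha^2\lambda)$, and let $\lambda_1\in(1,\sqrt\kappa\,]$. Then Theorem~\ref{main} holds with $48a\kappa^{5/2}Q/(a-2)$ in place of $C_0$.
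\end{proposition}

\begin{proof}
Keep the notation above. Checking signs at $\lambda=1$ and $\lambda=\frac1{2\alpha}$ now gives $1<\lambda_k\le\frac1{2\alpha}$. Neither \eqref{grad} nor \eqref{mom} uses step (2). For $k\ge2$, \eqref{mom} expresses $\lambda_kd_k$ as a convex combination of $\lambda_{k-1}v_k$ and $y_k$, so
\[
(1-\alpha^2)\lambda_k^2\|d_k\|^2\le(1-\alpha^2\lambda_k)\lambda_{k-1}^2\|v_k\|^2+\alpha^2(\lambda_k-1)\|y_k\|^2 .
\]
The coefficient of $\|v_k\|^2$ equals $\lambda_k(\lambda_k-1)+3\alpha^2\lambda_k\lambda_{k-1}^2\le\lambda_k^2-\frac14\lambda_k\le(1-\frac\alpha2)\lambda_k^2$. Strong convexity gives $h(u_k)\le(1-\frac1{\lambda_k})h(y_k)-2\alpha^2(\lambda_k-1)\lambda_k^{-2}\|y_k\|^2$. Therefore
\[
h(u_k)+(1-\alpha^2)\|d_k\|^2\le(1-\tfrac\alpha2)V_k ,
\]
which also holds for $k=1$ since $\|d_1\|\le\frac12\|v_1\|$. Using $-e_k^Td_k\le\alpha^2\|d_k\|^2+\kappa\|e_k\|^2$ in \eqref{grad}, and $\E\|e_k\|^2\le4Q\rho^k$, we obtain
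\[
\E[V_{k+1}]\le(1-\tfrac\alpha2)\E[V_k]+6\kappa Q\rho^k .
\]
By induction, $\E[V_k]\le A'\rho^{k-1}$ with $A'\triangleq6\kappa Q/(\rho-1+\frac\alpha2)=24a\kappa^{3/2}Q/(a-2)\ge\frac92Q$. Multiplying by $2\kappa$ gives (i). Parts (ii) and (iii) follow from (i) as before.
\end{proof}
\end{document}
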